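# Bellman Contraction in MMD via Two Transitions and Three Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Nguyen, Gupta, and Venkatesh (2021) on the distributional Bellman operator under maximum mean discrepancy (MMD). It says that the operator is a contraction for nonnegative sums of shift invariant, scale sensitive kernels, and is not one for Gaussian or exp-prod kernels. We prove both parts directly from the closed form of MMD. The first follows by comparing two independent transitions, with no Hilbert space embedding. The second follows from one example with one state, a deterministic reward and three atoms. This example serves both kernels, at every bandwidth and every discount factor in $(0,1)$, and in it the distance strictly increases.

## Introduction

Distributional reinforcement learning (RL) estimates the law of the return by repeated Bellman backups (Bellemare, Dabney, and Munos 2017). Whether a backup brings two estimates closer depends on the distance used. For MMD, the basic result is Theorem 2 of Nguyen, Gupta, and Venkatesh (2021), which identifies one class of kernels that gives contraction and two that do not.

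The original argument for contraction passes through mean embeddings and four lemmas. The original argument against it tunes a five-valued random reward and ends in a numerical check at one bandwidth. Neither construction is needed. This paper contributes:

1. a proof of the contraction bound in two inequalities, using only that a squared MMD is nonnegative and that integrals can be exchanged;
2. a single counterexample for both the Gaussian and the exp-prod kernel, verified by reading off leading terms;
3. a supplement, not used in the main proof, showing that the Gaussian failure occurs in every Markov decision process (MDP), while the exp-prod failure does not.

**Outline.** We first fix notation and describe the existing proofs. We then state the results and explain the ideas behind them. Appendix A contains the complete proofs.

## Background and Related Works

### Distributional RL

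Consider an MDP with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, real rewards with law $\mathcal R$, and discount factor $\gamma\in[0,1)$. Fix a policy $\pi$. A *transition* from $(s,a)$ is a random triple with $R\sim\mathcal R(\cdot|s,a)$, $S'\sim P(\cdot|s,a)$ and $A'\sim\pi(\cdot|S')$. The distributional Bellman operator acts on measurable families $\mu\in\mathcal P(\mathbb R)^{\mathcal S\times\mathcal A}$ of probability laws by

$$
\mathcal T^\pi\mu(s,a)=\mathbb E\big[(f_{\gamma,R})_\#\,\mu(S',A')\big],\qquad f_{\gamma,r}(z)=r+\gamma z,
$$

where $\#$ denotes the pushforward.

### Existing proofs

**The original proof.** Nguyen, Gupta, and Venkatesh (2021) prove convexity of squared MMD under mixtures by two applications of Cauchy–Schwarz, starting from a reproducing kernel Hilbert space (RKHS). They then treat affine maps, single kernels and sums of kernels in turn. Three steps in the appendix of the arXiv version need repair, and we use none of them.

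- A nonzero kernel in the contraction statement vanishes on the diagonal, so it is not itself a reproducing kernel.
- Bounding each component kernel separately gives a sum of suprema, whereas the theorem needs the supremum of the sum.
- Both counterexamples use the identity $\mathrm{MMD}^2(\sum_r p_r\eta_r,\sum_r p_r\kappa_r)=\sum_{r,r'}p_rp_{r'}\mathrm{MMD}^2(\eta_r,\kappa_{r'})$. It fails when $\eta_r=\kappa_r$ varies with $r$, since the left side is then zero and the right side is positive.

**Proofs by convexity.** Rowland et al. (2018) prove contraction in the Cramér distance. Bellemare, Dabney, and Rowland (2023, Chapter 4) derive contraction for a general metric from its behaviour under shifts, scalings and mixtures. These properties must then be checked for MMD. Wiltzer et al. (2024) treat multivariate rewards, using the reproducing kernel induced by a semimetric (Sejdinovic et al. 2013). Killingberg and Langseth (2023) treat the multiquadric kernel.

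**The difference kernel.** The closest recent work is Debes and Tuytelaars (2026a). They show that squared MMD contracts by a factor $\tau$ in all MDPs exactly when $\tau k(x,y)-k(r+\gamma x,r+\gamma y)$ is conditionally positive definite for all $r$. They recover the power-distance and Gaussian cases through Schoenberg's theorem and Bernstein functions. They exclude a common contraction factor for the Gaussian kernel because its profile saturates, and they observe expansion numerically. The exp-prod kernel is not radial, so it lies outside that part of their theory.

## Contraction from the Closed Form

### Maximum mean discrepancy

For a symmetric measurable $k:\mathbb R^2\to\mathbb R$ and finite signed measures $\xi,\eta$, write

$$
\langle\xi,\eta\rangle_k=\iint k(x,y)\,\xi(dx)\,\eta(dy).
$$

The closed form of MMD (Gretton et al. 2012) is

$$
\mathrm{MMD}^2(p,q;k)=\langle p-q,\,p-q\rangle_k=\langle p,p\rangle_k+\langle q,q\rangle_k-2\langle p,q\rangle_k. \tag{1}
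$$

It is *defined* when the last three integrals converge absolutely. We call $k$ a *kernel* if (1) is nonnegative whenever it is defined. This is the requirement that MMD be a real number. It admits the positive definite kernels, and also $-|x-y|^\alpha$ for $0<\alpha\le2$. For families of laws, set

$$
\mathrm{MMD}_\infty(\mu,\nu;k)=\sup_{s,a}\mathrm{MMD}(\mu(s,a),\nu(s,a);k)\in[0,\infty].
$$

### Theoretical analysis

#### Contraction property

Call a kernel *shift invariant* if $k(x+c,y+c)=k(x,y)$, and *scale sensitive of order* $\alpha>0$ if $k(cx,cy)=|c|^\alpha k(x,y)$, in both cases for all real $x,y,c$. The following is Theorem 2 of Nguyen, Gupta, and Venkatesh (2021), with a stronger second part.

**Theorem 1.**

1. *Let $k=\sum_{i\in I}c_ik_i$ be a finite or pointwise convergent infinite sum, where $c_i\ge0$ and each $k_i$ is a shift invariant kernel that is scale sensitive of order $\alpha_i>0$. Let $\alpha_*=\min_i\alpha_i$. For every MDP, every policy and all $\mu,\nu$ for which both sides are defined,*
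$$
\mathrm{MMD}_\infty(\mathcal T^\pi\mu,\mathcal T^\pi\nu;k)\le\gamma^{\alpha_*/2}\,\mathrm{MMD}_\infty(\mu,\nu;k).
$$

2. *Let $\sigma>0$ and $\gamma\in(0,1)$. There are a one-state MDP and finitely supported $\mu,\nu$ such that*
$$
\mathrm{MMD}_\infty(\mathcal T^\pi\mu,\mathcal T^\pi\nu;k)>\mathrm{MMD}_\infty(\mu,\nu;k)
$$
*both for the Gaussian kernel $k(x,y)=e^{-(x-y)^2/(2\sigma^2)}$ and for the exp-prod kernel $k(x,y)=e^{xy/\sigma^2}$. In particular, $\mathcal T^\pi$ is not a contraction for either kernel.*

*Proof.* Given in Appendix A.1. ∎

If the minimum in part 1 is not attained, the same proof gives the bound with the infimum. Part 2 has to exclude $\gamma=0$, where $\mathcal T^\pi$ is a constant map.

**Intuition.** For part 1, picture a positive semidefinite matrix indexed by pairs of transitions. The squared distance after a backup is an average of its entries. No entry exceeds the largest diagonal entry, and a diagonal entry involves only one affine map.

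For part 2, compare two nearby atoms with a distant third atom. The cross term of (1) is then negligible, and what remains is the similarity of each law to itself. A backup increases this similarity. For the Gaussian kernel, the discount moves the two nearby atoms closer together. For the exp-prod kernel, the reward moves the distant atom farther from the origin.

#### Dependence on the MDP

As in the original paper, the negative statement asserts that a counterexample exists. The next result settles whether it also holds in every MDP.

**Proposition 1.** *Let $\sigma>0$ and $\gamma\in(0,1)$.*

1. *For the Gaussian kernel, the least Lipschitz constant of $\mathcal T^\pi$ in $\mathrm{MMD}_\infty$ on $\mathcal P(\mathbb R)^{\mathcal S\times\mathcal A}$ is $\gamma^{-1/2}$, for every MDP and every policy.*
2. *For the exp-prod kernel, $\mathcal T^\pi$ is a $\gamma$-contraction whenever all rewards are zero.*

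*Proof.* Given in Appendix A.2. ∎

## Conclusion and Discussion

Both parts of the theorem follow from the closed form (1). The only outside results used in its proof are the theorems of Fubini and Tonelli.

**What is simplified and what is borrowed.** In part 1, the reduction to a single affine map is the established plan of the works cited above. The inequality $2\langle\xi,\eta\rangle\le\langle\xi,\xi\rangle+\langle\eta,\eta\rangle$ is classical. Our saving comes from applying it directly to signed measures and to the whole sum of kernels. This removes the auxiliary reproducing kernel, the Bochner integrals and the separate treatment of components.

The larger simplification is in part 2, which needs no tuned reward law, numerical check or representation theorem. Debes and Tuytelaars (2026b) also play the within terms of (1) against the cross term, in counterexamples for matrix discounting in the plane. Their examples use a near cancellation of these terms, whereas ours makes the cross term negligible.

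**The role of the third atom.** Replacing $\mu$ by $\delta_0$ in Appendix A.1 leaves the exp-prod asymptotics unchanged and makes both Gaussian limits equal to $2$, whatever the reward. This already excludes every factor below one on the whole line. In the Gaussian case it is an elementary form of the saturation obstruction of Debes and Tuytelaars (2026a). However, a deterministic backup always decreases the Gaussian MMD between two distinct point masses. The third atom gives a strict increase at no extra cost, and so gives a counterexample within a bounded interval of returns.

**The approximation rate.** The original paper also shows that the best $n$ particles approximate a law $p$ within $O(n^{-1/2})$, assuming a positive definite kernel bounded by $B$. This already has a short standard proof (see, e.g., Tolstikhin, Sriperumbudur, and Muandet 2017). For independent $X_j\sim p$, the terms $\langle\delta_{X_i}-p,\delta_{X_j}-p\rangle_k$ have mean zero when $i\ne j$ and mean at most $B$ when $i=j$. Hence $\mathbb E\,\mathrm{MMD}^2(\frac1n\sum_j\delta_{X_j},p;k)\le B/n$, and the best particles do at least as well.

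## Appendix A. Proofs

### A.1. Proof of Theorem 1

#### Proof of Theorem 1.1

Let $D=\mathrm{MMD}_\infty(\mu,\nu;k)$, which we may assume finite. Fix $(s,a)$, draw a transition from it, and put

$$
p=(f_{\gamma,R})_\#\mu(S',A'),\qquad q=(f_{\gamma,R})_\#\nu(S',A'),\qquad \xi=p-q.
$$

Since $k_i(r+\gamma x,r+\gamma y)=\gamma^{\alpha_i}k_i(x,y)$ and each squared MMD is nonnegative,

$$
\langle\xi,\xi\rangle_k=\sum_i c_i\gamma^{\alpha_i}\,\mathrm{MMD}^2\big(\mu(S',A'),\nu(S',A');k_i\big)\le\gamma^{\alpha_*}D^2. \tag{2}
$$

Let $\tilde\xi=\tilde p-\tilde q$ come from a second, independent transition. Then

$$
\mathrm{MMD}^2\big(\mathcal T^\pi\mu(s,a),\mathcal T^\pi\nu(s,a);k\big)
\overset{(a)}{=}\mathbb E\langle\xi,\tilde\xi\rangle_k
\overset{(b)}{\le}\mathbb E\,\frac{\langle\xi,\xi\rangle_k+\langle\tilde\xi,\tilde\xi\rangle_k}{2}. \tag{3}
$$

Step (a) holds because $\xi$ and $\tilde\xi$ are independent with mean $\mathcal T^\pi\mu(s,a)-\mathcal T^\pi\nu(s,a)$. Step (b) is the expansion of

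$$
\langle\xi-\tilde\xi,\,\xi-\tilde\xi\rangle_k=4\,\mathrm{MMD}^2\Big(\frac{p+\tilde q}{2},\frac{q+\tilde p}{2};k\Big)\ge0 .
$$

Insert (2) into (3) and take the supremum over $(s,a)$. This gives the stated bound.

It remains to justify the exchanges of sums and integrals.

*In (2).* The hypotheses give $k_i(x,y)=|x-y|^{\alpha_i}k_i(1,0)$, with $k_i(1,0)=-\frac12\mathrm{MMD}^2(\delta_1,\delta_0;k_i)\le0$. Discard the terms $c_ik_i$ that vanish identically. Convergence at $(1,0)$ leaves countably many, all of one sign, so Tonelli's theorem allows termwise integration. The integrals are finite because $|k(r+\gamma x,r+\gamma y)|\le|k(x,y)|$.

*In (3).* By Tonelli's theorem,

$$
\mathbb E\langle p+q,\tilde p+\tilde q\rangle_{|k|}=\langle m,m\rangle_{|k|},\qquad m=\mathcal T^\pi\mu(s,a)+\mathcal T^\pi\nu(s,a).
$$

This is finite because the left side of (3) is defined. So Fubini's theorem gives (a), and the MMD used in (b) is almost surely defined. ∎

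#### Proof of Theorem 1.2

Measuring rewards and returns in units of $\sigma$, we may take $\sigma=1$. Consider the MDP with one state, one action and constant reward $t\ge1$, and let

$$
\mu=\tfrac12\delta_0+\tfrac12\delta_1,\qquad\nu=\delta_t.
$$

By (1), the squared MMD between $\frac12\delta_x+\frac12\delta_y$ and $\delta_z$ is

$$
F(x,y,z)=k(z,z)+\tfrac14\big[k(x,x)+2k(x,y)+k(y,y)\big]-k(x,z)-k(y,z).
$$

A backup moves the atoms $(0,1,t)$ to $(t,\,t+\gamma,\,t+\gamma t)$. Let $t\to\infty$.

**Case 1: Gaussian kernel.** The two subtracted terms tend to zero, so

$$
F(0,1,t)\to\tfrac32+\tfrac12e^{-1/2},\qquad F(t,t+\gamma,t+\gamma t)\to\tfrac32+\tfrac12e^{-\gamma^2/2}.
$$

**Case 2: exp-prod kernel.** Both triples have $0\le x\le y\le z$ and $z-y\to\infty$. Every kernel value in $F$ other than $k(z,z)=e^{z^2}$ is therefore at most $e^{yz}=o(e^{z^2})$, so

$$
F(0,1,t)\sim e^{t^2},\qquad F(t,t+\gamma,t+\gamma t)\sim e^{(1+\gamma)^2t^2}.
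$$

Since $0<\gamma<1$, any sufficiently large fixed $t$ gives a strict increase in both cases. ∎

**Remark.** The example also covers the setting of the original paper, which has $\sigma=0.1$, $\gamma\in\{0.8,0.9\}$, and rewards and initial atoms in $[0,1]$. Take $t=10$, which in the original units means reward $1$ and atoms $0$, $0.1$ and $1$. In Case 1, $F$ increases by at least $\frac12(e^{-\gamma^2/2}-e^{-1/2})-2e^{-81\gamma^2/2}>0.02$. In Case 2, it goes from less than $e^{100}$ to more than $\frac12e^{324}$.

### A.2. Proof of Proposition 1

Again take $\sigma=1$. Inequality (3) holds for any kernel for which $\mathrm{MMD}(p,q;k)$ is defined for each transition. For the upper bounds it therefore suffices to treat one affine map.

**Case 1: Gaussian kernel.** Let $g$ be the standard normal density, and write $\hat\eta(\omega)=\int e^{i\omega x}\eta(dx)$ for a finite signed measure $\eta$. Since $k(x,y)=\int e^{i\omega(x-y)}g(\omega)\,d\omega$, we have $\langle\eta,\eta\rangle_k=\int|\hat\eta|^2g$. For $\xi=(f_{\gamma,r})_\#\eta$, this gives

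$$
\langle\xi,\xi\rangle_k=\frac1\gamma\int|\hat\eta(\omega)|^2g(\omega/\gamma)\,d\omega\le\frac1\gamma\langle\eta,\eta\rangle_k .
$$

By (3), the Lipschitz constant is at most $\gamma^{-1/2}$.

For the lower bound, take the constant families $\mu\equiv\mathcal N(0,t^2)$ and $\nu\equiv\mathcal N(0,2t^2)$. Their difference has Fourier transform $h(t\omega)$, where $h(u)=e^{-u^2/2}-e^{-u^2}$. Fix any $(s,a)$ and let $\varphi$ be the characteristic function of its reward. After the backup, the difference at $(s,a)$ has transform $\varphi(\omega)h(\gamma t\omega)$. As $t\to\infty$, dominated convergence gives

$$
t\,\mathrm{MMD}_\infty^2(\mu,\nu;k)=\int h(u)^2\,g\Big(\frac ut\Big)du\;\to\; g(0)\int h^2,
$$

$$
t\,\mathrm{MMD}^2\big(\mathcal T^\pi\mu(s,a),\mathcal T^\pi\nu(s,a);k\big)=\frac1\gamma\int h(u)^2\Big|\varphi\Big(\frac u{\gamma t}\Big)\Big|^2g\Big(\frac u{\gamma t}\Big)du\;\to\;\frac{g(0)}\gamma\int h^2 .
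$$

The ratio tends to $1/\gamma$, so the constant is exactly $\gamma^{-1/2}$.

**Case 2: exp-prod kernel.** Let $\eta$ be a difference of two laws whose MMD is defined. It has total mass zero, so expanding $e^{xy}$ gives

$$
\langle\eta,\eta\rangle_k=\sum_{n\ge1}\frac1{n!}\Big(\int x^n\,\eta(dx)\Big)^2 .
$$

To justify the expansion, let $a_n$ and $b_n$ be the integrals of $|x|^n$ against $|\eta|$ over $[0,\infty)$ and $(-\infty,0)$. Integrability of $e^{xy}$ on the two corresponding quadrants gives $\sum_n(a_n^2+b_n^2)/n!<\infty$. Hence $\sum_n(a_n+b_n)^2/n!<\infty$, and Fubini's theorem applies.

With zero reward, the affine map is $x\mapsto\gamma x$. It keeps the MMD defined, because $e^{\gamma^2xy}\le1+e^{xy}$, and it multiplies the $n$-th term of the series by $\gamma^{2n}\le\gamma^2$. By (3), $\mathcal T^\pi$ is a $\gamma$-contraction. ∎
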